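\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\bQ}{\overline Q}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Optimal consumption and investment with uniformly bounded Expected Shortfall over all admissible strategies:\\ an explicit solution and its limits}
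\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kl\"uppelberg and Pergamenchtchikov studied Merton's problem with Expected Shortfall bounded at every date, allowing deterministic strategies only. We treat all admissible strategies, for power utilities with exponents in $(0,1)$ and a deterministic, nonvanishing market price of risk $\theta$. There is a unique optimum, and it is deterministic only if it is Merton's. For equal exponents $\gamma$ we find it explicitly when $|\theta_t|^2\le1-\gamma$, the interest rate is at most $1/2$, the tail probability $\alpha$ is small enough, and the risk level exceeds an explicit number which is exponentially small as $\theta\to0$.

We then show how far this can be improved. The constant $1-\gamma$ cannot be increased. As $\theta\to0$ we obtain, for arbitrary exponents, the exact asymptotics of the risk level below which the formula fails. For constant coefficients and nonnegative interest it is $(1-\alpha)/\alpha$ times the risk-neutral probability that the state price density exceeds $1/\alpha$. Whenever the formula fails, optimal consumption is not a function of the current state price density.
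\end{abstract}

\section{Introduction}

We consider an investor who consumes during $[0,T]$, leaves a terminal wealth, and must keep the Expected Shortfall (ES) of the portfolio below a given level at every date. Without the risk bound this is the problem of Merton \cite{Me}. With the bound it was posed by Kl\"uppelberg and Pergamenchtchikov \cite{KP}. They take the portfolio weights and the relative consumption rate to be deterministic, so that wealth is lognormal and its ES can be computed. For exponents in $(0,1)$ they find two regimes. For a large risk level $\zeta$ and equal exponents, Merton's strategy is feasible. For a small one, the best deterministic strategy holds no stocks. In both regimes only the bound at the date $T$ matters.

We ask how much of this picture survives when all admissible strategies are allowed. We know of no earlier solution of that problem. Logarithmic utility and jump diffusions are treated along the lines of \cite{KP} in \cite{KP2} and \cite{Ng}. Chouaf and Pergamenchtchikov \cite{CP} admit random strategies, without consumption, but replace Value-at-Risk by a pathwise bound.

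More is known when risk is bounded at maturity only. Following Basak and Shapiro \cite{BS}, Wei \cite{We} solved the terminal wealth problem under an ES bound; see also \cite{WX}. The three-region payoff used below comes from that literature. Chen, Nguyen and Stadje \cite{CNS} treat finitely many Value-at-Risk bounds. Hu, Pesenti and Shi \cite{HPS} observe numerically, in other models, that an ES bound at maturity can keep the earlier ES within the same limit. Daudin \cite{Da} treats constraints on the law at all dates, but for a controlled drift and smooth constraint functionals, which excludes our problem.

Our findings are as follows. The riskless optimum of \cite{KP} is due to the restriction to deterministic strategies (Theorem~\ref{T2}). The reduction to the date $T$, in contrast, remains true in a large range of parameters and gives the optimal strategy explicitly (Theorem~\ref{T3}). In Example~\ref{Ex} this range contains every $\zeta\ge10^{-10}$.

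The reduction has two limits which the deterministic solutions do not reveal. For equal exponents $\gamma$ and a barely binding bound it fails as soon as $|\theta_{T-}|^2>1-\gamma$, however small $\|\theta\|_T$ is. In every market under consideration it also fails for small $\zeta$ (Theorem~\ref{T4}). Theorem~\ref{T5} locates this second limit, with the exact constant, as $\theta\to0$. For constant coefficients, Theorem~\ref{T6} describes the optimum beyond both limits.

Section 2 formulates the problem and Section 3 states the results. The proofs are in Section 4. A technical lemma and a verification theorem are in the Appendix.

\section{Formulating the Problem}

\subsection{The Model}

We use the complete Black--Scholes market of \cite{KP}, driven by a $d$-dimensional Brownian motion $W$ with augmented filtration $(\cF_t)$. The interest rate $r_t$ and the market price of risk $\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1)$ are deterministic and c\`adl\`ag. \emph{Throughout, $\theta_t\ne0$ for almost all $t$.} We put
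\[
R_t=\int_0^tr_u\,du,\quad \|\theta\|_t^2=\int_0^t|\theta_u|^2du,\quad \rho=\|\theta\|_T,\quad
\xi_t=\exp\Big(-\int_0^t\theta_u'dW_u-\tfrac12\|\theta\|_t^2\Big).
\]
The risk-neutral measure is $d\Q=\xi_T\,d\P$. We write $\varphi$ and $\bPhi$ for the standard normal density and upper tail, and $\bQ(v)=\Q(\xi_T>v)$. Thus $\bQ(v)=\bPhi(\rho^{-1}\ln v-\rho/2)$ for $v>0$.

\subsection{The Control Processes}

Wealth $X$ and consumption $c$ are expressed in units of the bond:
\[
dX_t=X_t\,y_t'(\theta_t\,dt+dW_t)-c_t\,dt,\qquad X_0=x>0 .
\]
A progressively measurable control $\varsigma=(y,c)$ is \emph{admissible} if $c\ge0$, $\int_0^T(|y_t|^2+c_t)dt<\infty$ a.s., and $X$ is positive. These controls form the class $\cV$. The subclass $\cU$, used in \cite{KP} for the constrained problems, consists of those with deterministic $y_t$ and $c_t/X_t$.

For $\varsigma\in\cV$ the process $X_t+\int_0^tc_u\,du$ is a nonnegative local $\Q$-martingale. Conversely, suppose that a consumption process $c$ and a payoff $F>0$ have \emph{price} $\E_\Q(\int_0^Tc_t\,dt+F)=x$. By martingale representation,
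\begin{equation}\label{fin}
X_t=\E_\Q\Big(\int_t^Tc_u\,du+F\,\Big|\,\cF_t\Big)
\end{equation}
is then the wealth of an admissible control. We say that this control \emph{finances} $(c,F)$.

\subsection{The Cost Function}

Let $\gamma_1,\gamma_2\in(0,1)$ and
\[
q_i=\frac1{1-\gamma_i},\qquad \wh g_i(t)=e^{\gamma_iR_t},\qquad \wt g_i(t)=\wh g_i(t)\,e^{(q_i-1)\|\theta\|_t^2/2}.
\]
We drop the index if $\gamma_1=\gamma_2$, and write $\|\cdot\|_{q,T}$ for the norm of $L^q[0,T]$. In our units the cost function of \cite{KP} is
\[
J(\varsigma)=\E\Big(\int_0^TU_1(t,c_t)\,dt+U_2(X_T)\Big),\qquad U_1(t,v)=\wh g_1(t)v^{\gamma_1},\quad U_2(v)=\wh g_2(T)v^{\gamma_2}.
\]
The inverse marginal utilities are $I_1(t,v)=(\gamma_1\wh g_1(t)/v)^{q_1}$ and $I_2(v)=(\gamma_2\wh g_2(T)/v)^{q_2}$.

\subsection{The Downside Risk Measure}

Fix $0<\alpha<1/2$ and define $z>0$ by $\bPhi(z)=\alpha$. For a random variable $X\ge0$ let $m(X)$ be the average of its quantile function over $(0,\alpha)$. If $K$ is the $\alpha$-quantile, then $m(X)=K-\alpha^{-1}\E(K-X)^+$; see \cite{AT}. Hence, for every random variable $0\le Z\le1/\alpha$,
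\begin{equation}\label{RU}
\E ZX\ge m(X)-K(1-\E Z).
\end{equation}
Equality holds exactly when $Z=1/\alpha$ on $\{X<K\}$ and $Z=0$ on $\{X>K\}$. In particular, $m(X)$ is the minimum of $\E ZX$ over such $Z$ with $\E Z=1$. So $m$ is concave and Lipschitz in $L^1$.

We set $\mathrm{ES}_t=e^{R_t}(x-m(X_t))$. On $\cU$ this is the definition of \cite{KP}; for laws with atoms it is the usual coherent version. For a risk level $0<\zeta<1$ the bound $\mathrm{ES}_t\le\zeta xe^{R_t}$ of \cite{KP} reads
\begin{equation}\label{bound}
m(X_t)\ge\ell:=(1-\zeta)x .
\end{equation}

\section{Problems and Solutions}

\subsection{The Bound at Maturity}

\begin{problem}\label{P1}
Maximize $J$ over $\cV$ subject to \eqref{bound} for $t=T$.
\end{problem}

The function $H(v)=\E\min(\xi_T,v)-\alpha v$ is strictly concave on $[0,\infty)$. It vanishes at $0$, tends to $-\infty$, and is maximal at $k=e^{z\rho-\rho^2/2}$, where $\P(\xi_T>k)=\alpha$. For $0<a\le k$ define $b\ge k$ by $H(b)=H(a)$. Let $\varsigma^a$ be the control which finances
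\begin{equation}\label{mat}
c_t=I_1(t,\lambda\xi_t),\qquad X_T=I_2\big(\lambda\Upsilon(\xi_T)\big),\qquad \Upsilon(v)=\min(v,a)+(v-b)^+,
\end{equation}
where $\lambda>0$ makes the price equal to $x$. We abbreviate
\[
s=\|\theta\|_t^2,\qquad h=\rho^2-s,\qquad \eta(t)=\frac h{\rho^2},\qquad
\omega(t)=\frac{\int_t^T\wt g_1^{\,q_1}(u)\,du}{\int_0^T\wt g_1^{\,q_1}(u)\,du}.
\]
The price of the consumption is $C_0=(\gamma_1\|\wt g_1\|_{q_1,T}/\lambda)^{q_1}$. By \eqref{fin} and It\^o's formula,
\begin{gather}
X_t=\Psi(t,\xi_t),\qquad y_t=-\frac{\xi_t\,\partial_v\Psi(t,\xi_t)}{\Psi(t,\xi_t)}\,\theta_t,\label{feed}\\
\Psi(t,v)=C_0\,\omega(t)\,v^{-q_1}e^{-q_1(q_1-1)s/2}+\int_{\mathbb R}I_2\big(\lambda\Upsilon(ve^{h/2+w\sqrt h})\big)\varphi(w)\,dw.\label{Psi}
\end{gather}
Put $\zeta(a)=1-m(X_T)/x$. The control $\varsigma^k$ is Merton's unconstrained optimum, and we write $\zeta_M=\zeta(k)$.

The following auxiliary result adds consumption to the known solution for terminal wealth \cite{We}.

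\begin{proposition}\label{Pr}
The function $\zeta(\cdot)$ is continuous and strictly increasing on $(0,k]$, with $\zeta(0+)<0$. Problem~\ref{P1} has the unique solution $\varsigma^a$, where $\zeta(a)=\min(\zeta,\zeta_M)$.
\end{proposition}

We call this solution the \emph{maturity strategy}.

\subsection{The Uniform Bound}

\begin{problem}\label{P2}
Maximize $J$ over $\cV$ subject to \eqref{bound} for all $t\in[0,T]$.
\end{problem}

A \emph{dual triple} consists of a number $\lambda>0$, a finite measure $\nu$ on $(0,T]$ and a predictable process $0\le Z\le1/\alpha$, such that
\begin{equation}\label{N}
N_t=\lambda-\int_{(0,t]}\frac{Z_u}{\xi_u}\,\nu(du)
\end{equation}
is bounded below by a positive constant. We then put $Y_t=\xi_tN_t$. Decreasing multipliers of this kind were used for pathwise wealth constraints by He and Pag\`es \cite{HP}.

\begin{theorem}\label{T1}
Problem~\ref{P2} has a unique solution $\varsigma^*$. It finances $c_t^*=I_1(t,Y_t)$ and $X_T^*=I_2(Y_T)$ for a dual triple which satisfies
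\[
\E Z_t=1\quad\text{and}\quad \E Z_tX_t^*=m(X_t^*)=\ell\qquad\text{for $\nu$-almost all }t .
\]
\end{theorem}

We call Problem~\ref{P2} \emph{reducible} if $\varsigma^*$ is the maturity strategy. Otherwise its value is strictly smaller than that of Problem~\ref{P1}, by uniqueness.

\begin{theorem}\label{T2}
The following are equivalent.
\begin{enumerate}
\item[(i)] Problem~\ref{P2} is reducible.
\item[(ii)] For the maturity strategy, $\int_z^\infty\Psi(t,e^{w\sqrt s-s/2})\varphi(w)\,dw\ge\alpha\ell$ for all $0<t<T$.
\item[(iii)] For almost all $t$, the optimal consumption $c_t^*$ is a function of $\xi_t$.
\item[(iv)] $\nu((0,T))=0$.
\end{enumerate}
Moreover, $\varsigma^*\in\cU$ if and only if $\gamma_1=\gamma_2$ and Merton's strategy is feasible.
\end{theorem}

Our main positive result concerns equal exponents. To state it we set
\[
\wt\kappa=\frac{\|\wt g\|_{q,T}^q}{\|\wt g\|_{q,T}^q+\wt g^{\,q}(T)},\qquad M=\sup_{0\le t<T}\frac{\eta(t)}{\omega(t)},\qquad
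a_*=\exp\Big(z\rho-\frac{z^4}{32(q+1)\rho^2}\Big)
\]
and
\begin{equation}\label{zplus}
\zeta^+=\frac{2M}{\wt\kappa\,\bPhi(z+q\rho)}\;\bQ\Big(\frac{1-2a_*}{\alpha}\Big).
\end{equation}
Here $1\le M<\infty$, and $M=1$ if $|\theta_t|$ is constant and $r_t\ge0$.

\begin{theorem}\label{T3}
Consider Problem~\ref{P2} with $\gamma_1=\gamma_2=\gamma$. Assume that $r_t\le1/2$ for all $t$, that $z\ge\max(4,q+2)\,\|\theta\|_T$, and that
\begin{equation}\label{sharpe}
|\theta_t|^2\le1-\gamma\qquad\text{for all }t\in[0,T].
\end{equation}
Then the problem is reducible for every $\zeta^+\le\zeta<1$. That is, the optimal strategy in $\cV$ is given by \eqref{mat}--\eqref{Psi} with $\zeta(a)=\min(\zeta,\zeta_M)$.
\end{theorem}

\begin{example}\label{Ex}
Take $\alpha=0.01$, $\gamma=1/2$, $T=1$, $r=0$ and $|\theta|=0.4$. The results of \cite[Section 3.3]{KP} give the optimum within $\cU$ for $\zeta$ up to about $0.32$ and from about $0.94$ on. In \eqref{zplus} we have $a_*<0.38$, $\wt\kappa>0.48$, $\bPhi(z+q\rho)>8\cdot10^{-4}$ and $\bQ(24)<10^{-14}$. Hence Theorem~\ref{T3} gives the optimum within $\cV$ for every $\zeta\ge10^{-10}$.
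\end{example}

\subsection{The Limits of the Explicit Solution}

Neither \eqref{sharpe} nor a lower bound on $\zeta$ can be dispensed with.

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(a)] For all $\gamma_1,\gamma_2$ and all market coefficients there is $\zeta^->0$ such that Problem~\ref{P2} is not reducible for $0<\zeta<\zeta^-$.
\item[(b)] Let $\gamma_1=\gamma_2=\gamma$, $z\ge2\|\theta\|_T$ and $|\theta_{T-}|^2>1-\gamma$. Then $\zeta_M>0$, and there is $\zeta'\in(0,\zeta_M)$ such that Problem~\ref{P2} is not reducible for $\zeta'<\zeta<\zeta_M$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $r=0$ and any constant $\theta$ with $|\theta|^2>1-\gamma$, and let $T\to0$. The other assumptions of Theorem~\ref{T3} then hold. Moreover $\zeta_M$ is of order $\sqrt T$ by \eqref{zM} below, while $\zeta^+$ is exponentially small in $1/T$. So the constant in \eqref{sharpe} cannot be increased.
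\end{remark}

Next we locate the critical risk level, for arbitrary exponents. Replace $\theta$ by $\eps\theta$ and keep $r,T,x,\alpha,\gamma_1,\gamma_2$ fixed. The function $\eta$ does not depend on $\eps$. Let $\wh\omega$ be defined as $\omega$, with $\wh g_1$ in place of $\wt g_1$, and put
\[
\Gamma=\sup_{0<t<T}\frac{\alpha^{-\eta(t)}-1}{\wh\omega(t)}<\infty,\qquad
\zeta_*(\eps)=\Gamma\,\Q(\xi_T>1/\alpha).
\]

\begin{theorem}\label{T5}
For every $0<\delta<1$ there is $\eps_0>0$ such that, for $0<\eps<\eps_0$, Problem~\ref{P2} is reducible for all $(1+\delta)\zeta_*(\eps)\le\zeta<1$, and is not reducible for any $0<\zeta\le(1-\delta)\zeta_*(\eps)$.
\end{theorem}

\begin{remark}
(i) If $|\theta_t|$ is constant and $r_t\ge0$, then $\wh\omega\ge\eta$, and convexity gives $\Gamma=(1-\alpha)/\alpha$. With $\rho=\eps\|\theta\|_T$, the critical level is then
\[
\zeta_*=\frac{1-\alpha}{\alpha}\,\bPhi\Big(\frac{\ln(1/\alpha)}{\rho}-\frac\rho2\Big).
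\]
It depends neither on the utilities nor on the endowment.

(ii) For equal exponents $\zeta^+/\zeta_*$ stays bounded as $\eps\to0$, because $a_*$ is exponentially small. In this limit \eqref{zplus} can be improved by a bounded factor at most.

(iii) Insurance against the event $\{\xi_T>1/\alpha\}$ sells for more than it adds to the ES at maturity. This is the known ES arbitrage; see \cite{HK}. Before maturity the sold contract weighs more heavily in the ES. The proof shows that $\zeta_*$ is the level at which the capital reserved for later consumption just covers this excess.
\end{remark}

We can also say by how much the value found in \cite{KP} can be raised. Let $\kappa_*$ maximize
\[
J_0(\kappa)=(\kappa x)^{\gamma_1}\|\wh g_1\|_{q_1,T}+((1-\kappa)x)^{\gamma_2}\wh g_2(T),\qquad 0\le\kappa\le1.
\]
In the riskless regime of \cite{KP}, which requires $\zeta<\kappa_*$, the maximum over $\cU$ is $J_0(\zeta)$.

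\begin{proposition}\label{Pv}
Fix $0<\zeta<\kappa_*$. There is $c>0$ such that, as $\eps\to0$,
\[
0\le J(\varsigma^*)-(\zeta x)^{\gamma_1}\|\wt g_1\|_{q_1,T}-((1-\zeta)x)^{\gamma_2}\wh g_2(T)=O(e^{-c/\eps^2}).
\]
\end{proposition}

Thus $\wh g_1$ is replaced by $\wt g_1$, a gain of order $\eps^2$, and any further gain is exponentially small. Finally we describe the optimum without assuming reducibility.

\begin{theorem}\label{T6}
Let $r$ and $\theta$ be constant. On $(0,T)$ the measure $\nu$ has a density $\dot\nu$, square integrable on $(0,T')$ for every $T'<T$, and
\[
dY_t=-Y_t\,\theta'dW_t-\alpha^{-1}\dot\nu_t\,\mathbf 1_{\{Y_t>\bar y_t\}}\,dt,\qquad 0<t<T,
\]
where $\P(Y_t>\bar y_t)=\alpha$. If Problem~\ref{P2} is not reducible, the bound is active on a set of dates of positive Lebesgue measure.
\end{theorem}

\begin{conclusion}
Under the assumptions of Theorem~\ref{T3} the investor pays for consumption from a Merton fund. For the terminal wealth the investor holds the bond, buys a claim on good states and sells a claim on very bad ones. Beyond the limits in Theorems~\ref{T4} and~\ref{T5}, no formula in $(t,\xi_t)$ gives the optimal consumption. We do not claim that the factor $\max(4,q+2)$ is optimal, or that the reducible levels form an interval for a fixed market. The remaining cases are decided by Theorem~\ref{T2}(ii).
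\end{conclusion}

\section{Proofs}

Without a time index, $c$ and $C$ denote positive constants which may change from line to line. We use the elementary inequalities
\begin{equation}\label{mills}
\varphi(w)\ge w\bPhi(w),\qquad \bPhi(w+v)\le\bPhi(w)\,e^{-wv-v^2/2},\qquad v,w\ge0 .
\end{equation}

\subsection{Proof of Proposition~\ref{Pr}}

For $\varsigma^a$ put $K=I_2(\lambda a)$, which is the $\alpha$-quantile of $X_T$, and
\[
G_t=\E_\Q((X_T-K)^+|\cF_t),\qquad \Pi_t=\E_\Q((K-X_T)^+|\cF_t).
\]
The payoff $G_T$ vanishes off $\{\xi_T<a\}$, and $\Pi_T$ vanishes off $\{\xi_T>b\}$. We have
\begin{equation}\label{budget}
\begin{gathered}
x=C_0+K+G_0-\Pi_0,\qquad m(X_T)=K-\alpha^{-1}\E\Pi_T,\\
K\le x/\Q(\xi_T\le k),\qquad G_0\le\E_\Q I_2(\lambda\xi_T).
\end{gathered}
\end{equation}

For $a<k$ let $\nu$ be the point mass $\lambda\alpha(b-a)$ at $T$, and let
\[
Z_T=\frac{(\min(\xi_T,b)-a)^+}{\alpha(b-a)}.
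\]
Then $\E Z_T=1$ because $H(a)=H(b)$, and \eqref{RU} is an equality. Also $Y_T=\lambda\Upsilon(\xi_T)\ge\lambda\xi_Ta/b$. By Theorem~\ref{TA}, $\varsigma^a$ is the unique solution of Problem~\ref{P1} at the level $\zeta(a)$, whatever the sign of this level. Taking $\nu=0$ shows that $\varsigma^k$ is the unique solution at all levels $\zeta\ge\zeta_M$.

Different values of $a$ give different payoffs. So $\zeta(\cdot)$ is injective, and $\zeta(a)<\zeta_M$ for $a<k$. It is continuous by dominated convergence, hence strictly increasing.

Let $a\to0$. Then $b\to b_0$, the positive root of $H$. Since $K$ is bounded, $\lambda\to\infty$, and so $C_0,G_0\to0$. Moreover $\Pi_T/K\to\mathbf 1_{\{\xi_T>b_0\}}$ a.s. By \eqref{budget} and $H(b_0)=0$,
\[
\frac{x}{m(X_T)}\to\frac{\Q(\xi_T\le b_0)}{1-\P(\xi_T>b_0)/\alpha}=\alpha b_0=\E\min(\xi_T,b_0)<1 .
\]
Thus $\zeta(0+)<0$. \qed

\subsection{Proof of Theorem~\ref{T1}}

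We solve a truncated problem and show that the truncation is inactive. Let $\lambda_M$ be the multiplier of $\varsigma^k$, and let $0<\delta<\lambda_M$. Let $\mathcal B$ be the set of pairs $(c,F)$ with
\[
0\le c_t\le I_1(t,\delta\xi_t),\qquad 0\le F\le x+I_2(\delta\xi_T),
\]
and let $\mathcal C$ consist of those with price $x$. This is a bounded closed convex subset of $L^2(dt\otimes\P)\times L^2(\P)$.

Define $X$ by \eqref{fin}. The functionals $J$ and $m(X_t)$ are concave and continuous on $\mathcal C$, and $m(X_t)$ is continuous in $t$. The pair $(0,x)$ satisfies \eqref{bound} with slack $\zeta x$. By weak compactness, $J$ has a maximizer $(c^*,F^*)$ on $\mathcal C$ subject to \eqref{bound} for all $t$.

The constraint takes values in $C[0,T]$ and satisfies Slater's condition. The Lagrange multiplier theorem \cite[Section 8.3]{Lu} gives a finite measure $\nu$, carried by $\{t:m(X_t^*)=\ell\}$, such that $(c^*,F^*)$ maximizes $J+\int(m(X_t)-\ell)\,\nu(dt)$ on $\mathcal C$. Comparison with $(0,x)$ yields
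\begin{equation}\label{mass}
\nu((0,T])\le J(\varsigma^k)/(\zeta x).
\end{equation}

Let $\mathcal Z\subset L^2(\nu\otimes\P)$ be the set of predictable $0\le Z\le1/\alpha$ with $\E Z_t=1$ for $\nu$-almost all $t$. By \eqref{RU},
\[
\int m(X_t)\,\nu(dt)=\min_{Z\in\mathcal Z}\E\int Z_tX_t\,\nu(dt).
\]
A separately continuous concave-convex function on a product of bounded closed convex subsets of Hilbert spaces has a saddle point \cite[Chapter VI]{ET}. So there is $Z\in\mathcal Z$ such that $\E Z_tX_t^*=m(X_t^*)$ for $\nu$-almost all $t$, and $(c^*,F^*)$ maximizes $J+\E\int ZX\,d\nu$ on $\mathcal C$.

On $\mathcal B$ the price takes values on both sides of $x$, so the price constraint has a multiplier $\lambda\in\mathbb R$. Define $N$ by \eqref{N} and put $\overline N=\max(N,\delta)$. The identity \eqref{fub} and pointwise maximization over $\mathcal B$ give
\[
c_t^*=I_1(t,\xi_t\overline N_t),\qquad F^*\ge I_2(\xi_T\overline N_T),
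\]
with equality on $\{N_T\ge\delta\}$. Since $\overline N\le\max(\lambda,\delta)$ and the price is $x$, we get $\lambda\ge\lambda_M$.

The constants below do not depend on $\delta$. Let $K_t$ be the $\alpha$-quantile of $X_t^*$. The Cauchy--Schwarz inequality gives $\Q(X_t^*\ge K_t)\ge(1-\alpha)^2/\E\xi_T^{-1}$, whence
\begin{equation}\label{Kbar}
K_t\le\overline K:=x\,\E\xi_T^{-1}/(1-\alpha)^2 .
\end{equation}
On the other hand, $\overline N$ is nonincreasing, so
\[
X_t^*\ge\E_\Q(I_2(\xi_T\overline N_t)|\cF_t)\ge c\,(\xi_t\overline N_t)^{-q_2}.
\]
As $Z_t=0$ on $\{X_t^*>K_t\}$, it follows that
\begin{equation}\label{ZY}
Z_t\le C\,\xi_t\overline N_t\qquad \nu\otimes\P\text{-a.e.}
\end{equation}
Hence $-d\overline N_t\le C\overline N_t\,\nu(dt)$ and $-d\ln\overline N_t\le C\,\nu(dt)$; at jumps use $\ln(1+v)\le v$. By \eqref{mass}, $\overline N_T$ is bounded below by a positive constant independent of $\delta$. For $\delta$ below this constant, $N=\overline N$. Theorem~\ref{TA} now gives optimality and uniqueness in $\cV$. \qed

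\subsection{Proof of Theorem~\ref{T2}}

Since $\Psi(t,\cdot)$ is decreasing, the integral in (ii) equals $\alpha m(X_t)$. So (ii) says that the maturity strategy is feasible, which is equivalent to (i). Clearly (i) implies (iii). By Theorem~\ref{TA}, (iv) implies (i).

Assume (iii). Then $N_t$ is a function of $\xi_t$ for almost all $t$. For two such dates $0<t_1<t_2$, the law of $(\xi_{t_1},\xi_{t_2})$ is equivalent to Lebesgue measure on $(0,\infty)^2$. So $N_{t_1}\ge N_{t_2}$ forces $\operatorname{ess\,inf}N_{t_1}\ge\operatorname{ess\,sup}N_{t_2}$. Only countably many of these variables can therefore be nonconstant.

By right continuity, $N$ is deterministic on $[0,T)$. Then $Z_t/\xi_t$ is deterministic for $\nu$-almost all $t<T$. This is incompatible with $\E Z_t=1$, since $Z_t$ is bounded and $\xi_t$ is not. Hence (iv) holds.

If $\varsigma^*\in\cU$, then $\ln N_t$ is Gaussian and bounded, hence constant, for almost all $t$ and for $t=T$. The same argument gives $\nu=0$, so $\varsigma^*=\varsigma^k$. By \eqref{Psi}, this control belongs to $\cU$ exactly when $q_1=q_2$. \qed

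\subsection{The Risk of the Maturity Strategy}

For $0<t\le T$ let $A_t=\{\xi_t>e^{z\sqrt s-s/2}\}$. For $\varsigma^a$ we have $\alpha m(X_t)=\E(X_t;A_t)$. So \eqref{Psi} and \eqref{budget} give
\begin{equation}\label{key}
\alpha\big(m(X_t)-m(X_T)\big)=C_0\,\omega(t)\psi(s)+\E(G_t;A_t)-D_t,
\end{equation}
where
\[
\psi(s)=e^{q_1s}\,\bPhi(z+q_1\sqrt s),\qquad D_t=\E(\Pi_t;A_t)-\E\Pi_T .
\]
By \eqref{mills},
\begin{equation}\label{psi}
-(\ln\psi)'(s)\ge\frac{q_1}2\Big(\frac z\rho+q_1-2\Big),\qquad 0<s\le\rho^2 .
\end{equation}
Write $\Pi_T=p(\ln\xi_T)$. The function $p$ is Lipschitz and nondecreasing. It vanishes up to $\ln b$ and is bounded by $K$. With independent standard normal variables $n_1,n_2$, put
\[
\Xi_v=\rho^2/2-v+\sqrt v\,n_1+\sqrt{\rho^2-v}\;n_2,\qquad 0\le v\le\rho^2 .
\]

\begin{lemma}\label{LD}
For $0<t\le T$,
\begin{equation}\label{D1}
D_t\le\int_s^{\rho^2}\E\big(p'(\Xi_v);\,n_1>z\big)\,dv .
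\end{equation}
Moreover $D_t\le\E\Pi_t-\E\Pi_T$. If $z\ge\rho$, then for $0\le t\le T$
\begin{equation}\label{D2}
\E\Pi_t-\E\Pi_T\le K\,\P(be^{-h}<\xi_T\le b)\le K\,\eta(t)\min\big(\rho,\bQ(b)\big).
\end{equation}
\end{lemma}

\begin{proof}
Under $\Q$, the variable $\ln(\xi_T/\xi_t)$ is normal with mean $h/2$ and variance $h$. Hence $D_t=e(s)-e(\rho^2)$, where $e(v)=\E(p(\Xi_v);n_1>z)$. Differentiate and integrate by parts in $n_1$ and $n_2$. The second-order terms cancel, leaving
\[
e'(v)=-\E\big(p'(\Xi_v);n_1>z\big)+\frac{\varphi(z)}{2\sqrt v}\,\E\big(p'(\Xi_v)\,|\,n_1=z\big).
\]
The last term is nonnegative, which proves \eqref{D1}.

The bound $D_t\le\E\Pi_t-\E\Pi_T$ holds because $\Pi_t\ge0$. Next, $\E\Pi_t=\E p(\ln\xi_T+h)$, so
\[
\E\Pi_t-\E\Pi_T=\int_{\ln b}^\infty p'(w)\,\P(w-h<\ln\xi_T\le w)\,dw .
\]
If $z\ge\rho$, the density of $\ln\xi_T$ decreases on $[\ln b-\rho^2,\infty)$. This gives the first inequality in \eqref{D2}, and also
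\[
\P(be^{-h}<\xi_T\le b)\le\eta(t)\,\P(be^{-\rho^2}<\xi_T\le b).
\]
The last probability is at most $\rho$, and at most $\P(\xi_T>be^{-\rho^2})=\bQ(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

It suffices to show that \eqref{key} is nonnegative for all $t$. Put
\[
\beta_-=\ln(k/a),\qquad \beta_+=\ln(b/k),\qquad \Lambda=I_2(\lambda)\,e^{q(q-1)\rho^2/2}.
\]
By Lemma~\ref{LA}, one of the following holds:
\[
\text{(A) }\beta_+\ge\beta_-;\qquad \text{(B) }\beta_+\ge z^2/4,\ a\ge a_*;\qquad \text{(C) }\beta_+\ge z^2/4,\ a<a_* .
\]

\emph{Step 1: a change of measure.} For $w>\ln b$ we have $e^w-b+a\ge e^wa/b$, so
\[
p'(w)=qI_2(\lambda)\,e^w(e^w-b+a)^{-q-1}\le qI_2(\lambda)(b/a)^{q+1}e^{-qw}.
\]
For $0<v<\rho^2$ let $\P_v$ be the probability with density proportional to $e^{-q\Xi_v}\mathbf 1_{\{n_1>z\}}$. The normalizing constant is $e^{q(q-1)\rho^2/2}\psi(v)$. Therefore
\begin{equation}\label{tilt}
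\E\big(p'(\Xi_v);n_1>z\big)\le q\Lambda\,\psi(v)\,\Theta_v,\qquad \Theta_v=e^{(q+1)(\beta_++\beta_-)}\,\P_v(\Xi_v>\ln b).
\end{equation}
Put $u=\rho^2-v$. Under $\P_v$, the variable $n_1+q\sqrt v$ is standard normal conditioned to exceed $z+q\sqrt v$, and $n_3=n_2+q\sqrt u$ is an independent standard normal variable.

\emph{Step 2: $\Theta_v\le1$ in cases (A) and (B).} We have
\[
\Xi_v-\ln k=\sqrt v\,(n_1-z)+\sqrt u\,n_3-\big[z(\rho-\sqrt v)+(q-1)u\big].
\]
Let $\kappa=2(q+1)$. Since $\rho-\sqrt v\ge u/(2\rho)$ and $z\ge4\rho$, the bracket is at least $\kappa u/2$. Since $z/\sqrt v+q\ge\kappa$, \eqref{mills} gives
\[
\P_v\big(\sqrt v(n_1-z)>w\big)\le e^{-\kappa w}\qquad\text{for all real }w.
\]
Conditioning on $n_3$, we obtain
\[
\P_v(\Xi_v>\ln b)\le e^{-\kappa\beta_+-\kappa^2u/2}\int e^{\kappa\sqrt u\,w}\varphi(w)\,dw=e^{-\kappa\beta_+}.
\]
This settles case (A).

In case (B) we have $\beta_+\ge4\rho^2$. Dropping the condition $n_1>z$ from the numerator and using \eqref{mills},
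\begin{align*}
\P_v(\Xi_v>\ln b)&\le\frac{\bPhi(z+q\rho+(\beta_+-u)/\rho)}{\bPhi(z+q\sqrt v)}
\le\exp\Big(-\kappa(\beta_+-\rho^2)-\frac{(\beta_+-\rho^2)^2}{2\rho^2}\Big)\\
&\le\exp\Big(-\tfrac34\kappa\beta_++\beta_+-\frac{\beta_+^2}{2\rho^2}\Big)
\le\exp\Big(-(q+1)\beta_+-\frac{z^4}{32\rho^2}\Big).
\end{align*}
As $a\ge a_*$ implies $(q+1)\beta_-\le z^4/(32\rho^2)$, again $\Theta_v\le1$.

\emph{Step 3: conclusion in cases (A) and (B).} By \eqref{psi}, $\psi(v)\le\psi(s)e^{-q^2(v-s)}$ for $s\le v\le\rho^2$. By \eqref{sharpe}, $qh\le T-t$. Hence \eqref{D1} and \eqref{tilt} give
\[
D_t\le q\Lambda\psi(s)\int_0^he^{-q^2w}dw\le\Lambda\psi(s)\int_0^{T-t}e^{-qw}dw .
\]
On the other hand, $(\ln\wt g^{\,q})'=(q-1)(r_t+q|\theta_t|^2/2)\le q$ almost everywhere, so
\[
C_0\,\omega(t)=\Lambda\int_t^T\frac{\wt g^{\,q}(w)}{\wt g^{\,q}(T)}\,dw\ge\Lambda\int_0^{T-t}e^{-qw}dw .
\]
Thus \eqref{key} is nonnegative.

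\emph{Step 4: case (C).} Here $\bQ(b)=\bPhi(z-\rho+\beta_+/\rho)\le e^{-z^4/(32\rho^2)}\le a_*$. The equation $H(b)=H(a)$ gives
\begin{equation}\label{ab}
1\ge\alpha b=1-\E(\xi_T-b)^+-H(a)\ge1-\bQ(b)-a ,
\end{equation}
so $b\ge(1-2a_*)/\alpha$.

Suppose that \eqref{key} is negative for some $t$. Then \eqref{D2} yields
\[
C_0<KM\,\bQ(b)/\bPhi(z+q\rho).
\]
By \eqref{budget}, $C_0+G_0\le C_0/\wt\kappa$. Also $\E\Pi_T\le K\bQ(b)$, because $b\ge1$. Since $a<k$, the bound is active at $T$, and therefore
\[
\zeta=\frac{C_0+G_0+\alpha^{-1}\E\Pi_T-\Pi_0}{C_0+G_0+K-\Pi_0}
\le\frac{C_0+G_0+\alpha^{-1}\E\Pi_T}{K}<\frac{2M\,\bQ(b)}{\wt\kappa\,\bPhi(z+q\rho)}\le\zeta^+ .
\]
The first inequality uses $\zeta<1$. This contradicts $\zeta\ge\zeta^+$. \qed

\subsection{Proof of Theorem~\ref{T4}}

(a) By Proposition~\ref{Pr}, the parameter $a$ of the maturity strategy has a positive limit $a_0$ as $\zeta\to0$. For $\varsigma^{a_0}$ write the integral in \eqref{Psi} as $B(s,\ln v)$. Near $s=0$ the function $B$ is smooth, its derivatives grow at most exponentially, and $\partial_2B(0,0)<0$. Since $\psi(s)\le\alpha$ for small $s$,
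\[
m(X_t)\le C_0+B(0,0)+\partial_2B(0,0)\,\frac{\varphi(z)}\alpha\sqrt s+O(s).
\]
As $C_0+B(0,0)=x$, we can fix $t$ with $m(X_t)<x$. By continuity in $a$, the maturity strategy violates \eqref{bound} at this date for all small $\zeta$.

(b) A direct computation gives
\begin{equation}\label{zM}
\zeta_M=1-(1-\wt\kappa)\,\psi(\rho^2)/\alpha,
\end{equation}
which is positive by \eqref{psi}.

Fix $a<k<b$ and let $t\uparrow T$. On $A_t$, the payoff $G_T$ is nonzero only if $\ln\xi$ moves during $[t,T]$ by an amount bounded away from zero. The same holds for $\Pi_T$ on the complement of $A_t$. So $\E(G_t;A_t)$ and $\E(\Pi_t;A_t^c)$ are $O(e^{-c/h})$. Also
\[
\E\Pi_t-\E\Pi_T=h\,\E p'(\ln\xi_T)+o(h),\qquad h/(T-t)\to|\theta_{T-}|^2 .
\]
By \eqref{key},
\[
\lim_{t\uparrow T}\frac{\alpha(m(X_t)-m(X_T))}{I_2(\lambda)(T-t)}
=\E(\xi_T^{-q};\xi_T>k)-q|\theta_{T-}|^2\,\E\big(\xi_T(\xi_T-b+a)^{-q-1};\xi_T>b\big).
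\]
As $\zeta\uparrow\zeta_M$, both $a$ and $b$ tend to $k$. The right-hand side then tends to
\[
(1-q|\theta_{T-}|^2)\,\E(\xi_T^{-q};\xi_T>k)<0 .
\]
Since $m(X_T)=\ell$, the bound is violated shortly before $T$ for all $\zeta<\zeta_M$ close to $\zeta_M$. \qed

\subsection{Proof of Theorem~\ref{T5}}

Put $\pi=\bQ(1/\alpha)$ and $L=\ln(1/\alpha)$. If the theorem fails, there is a sequence of pairs $(\eps,\zeta)$ with $\eps\to0$ along which one of the following holds:
\begin{enumerate}
\item[(I)] $\zeta\ge(1+\delta)\Gamma\pi$ and the maturity strategy is not feasible;
\item[(II)] $\zeta\le(1-\delta)\Gamma\pi$ and the maturity strategy is feasible.
\end{enumerate}
All limits are taken along this sequence. Note that $\rho\to0$ and $K$ is bounded. Moreover $\omega/\wh\omega\to1$ and $\psi\to\alpha$ uniformly, and $\eta\le C\wh\omega$.

\emph{Step 1: the parameters.} In case (I), \eqref{key} is negative for some $t$. In case (II), \eqref{budget} gives
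\[
\zeta x\ge x-m(X_T)\ge C_0-(\Pi_0-\E\Pi_T).
\]
In both cases \eqref{D2} yields
\begin{equation}\label{small}
C_0\le C\big(\pi+\min(\rho,\bQ(b))\big).
\end{equation}
So $C_0\to0$, $\lambda\to\infty$ and $G_0\to0$. By \eqref{budget}, $K\ge x-o(1)$. Thus $\lambda a=U_2'(K)$ is bounded and $a\to0$. In particular, the bound is active at $T$.

Since $b\ge k\ge1$, we get $\alpha b=\E\min(\xi_T,b)-H(a)\to1$. Now $\bQ(b)$ is exponentially small. Returning to \eqref{small} and using \eqref{ab}, we find
\[
C_0+a+|\alpha b-1|\le e^{-c/\rho^2},\qquad K\to x .
\]
With $j=\rho^{-2}\ge q_2$,
\[
G_0\le Ka^{j}\,\E\xi_T^{1-j}\le K\exp\big(-c\rho^{-4}+\rho^{-2}/2\big)=o(\pi).
\]

\emph{Step 2: the sold claim is asymptotically digital.} We have
\begin{equation}\label{sand}
K(1-a^{q_2/2})\mathbf 1_{\{\xi_T>b+\sqrt a\}}\le\Pi_T\le K\mathbf 1_{\{\xi_T>b\}} .
\end{equation}
Let $f$ be the density of $\ln\xi_T$, and let $b'$ be either $b$ or $b+\sqrt a$. Since $\ln b'-L=o(\rho^2)$, we have
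\[
f(\ln b'-w\rho^2)\sim f(L)\,\alpha^{-w}\qquad\text{uniformly in }0\le w\le1.
\]
The Gaussian tail asymptotics give $\P(\xi_T>b')\sim f(L)\rho^2/L\sim\alpha\pi$. Hence, uniformly in $t<T$,
\begin{equation}\label{strip}
\P(b'e^{-h}<\xi_T\le b')\sim\alpha\pi\,(\alpha^{-\eta(t)}-1).
\end{equation}
With \eqref{sand} it follows that $\E\Pi_t\sim x\pi\alpha^{1-\eta(t)}$ for each $t\in[0,T]$. In particular, $\Pi_0-\alpha^{-1}\E\Pi_T=o(\pi)$, and \eqref{budget} gives
\begin{equation}\label{C0}
C_0=\zeta x+o(\pi).
\end{equation}

\emph{Step 3: case (I).} By \eqref{key}, \eqref{D2} and \eqref{strip}, uniformly in $t$,
\[
m(X_t)-\ell\ge(1-o(1))\,C_0\,\wh\omega(t)-(1+o(1))\,x\pi\,(\alpha^{-\eta(t)}-1).
\]
By \eqref{C0} and the definition of $\Gamma$, this is eventually nonnegative for all $t$. This contradicts (I).

\emph{Step 4: case (II).} Fix $0<t<T$ with $\alpha^{-\eta(t)}-1>(1-\delta)\Gamma\wh\omega(t)$. On $A_t$ we have $\xi_t\ge1$, so $\E(G_t;A_t)\le G_0=o(\pi)$. Off $A_t$ we have $\xi_t\le1+o(1)$, so
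\[
\Pi_t\le K\exp\Big(-\frac{L^2+o(1)}{2\eta(t)\rho^2}\Big)=o(\pi),
\]
because $\eta(t)<1$. Therefore \eqref{key} and \eqref{C0} give
\[
m(X_t)-\ell=\zeta x\,\wh\omega(t)-x\pi\,(\alpha^{-\eta(t)}-1)+o(\pi).
\]
This is eventually negative, which contradicts (II). \qed

\subsection{Proof of Proposition~\ref{Pv}}

Let $\lambda=\gamma_1(\zeta x)^{\gamma_1-1}\|\wt g_1\|_{q_1,T}$. The consumption $c_t=I_1(t,\lambda\xi_t)$ has price $\zeta x$ and expected utility $(\zeta x)^{\gamma_1}\|\wt g_1\|_{q_1,T}$. The control $\varsigma$ which finances $(c,\ell)$ has $X_t\ge\ell$. This proves the lower bound.

Put $a=U_2'(\ell)/\lambda$. Since $J_0'(\zeta)>0$, we have $a\to a_0\in(0,1)$. The corresponding $b$ tends to $a_0+(1-a_0)/\alpha>1$. Take the dual triple built from $\lambda,a,b$ as in the proof of Proposition~\ref{Pr}.

Inequality \eqref{weak} holds for $\varsigma^*$ and is an equality for $\varsigma$. With the concavity of $U_1$ this gives
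\[
J(\varsigma^*)-J(\varsigma)\le\E\sup_{v>0}\big(U_2(v)-U_2(\ell)-\lambda\Upsilon(\xi_T)(v-\ell)\big).
\]
The supremum has bounded second moment and vanishes on $\{a\le\xi_T\le b\}$. The complement of this event has probability $O(e^{-c/\eps^2})$. The Cauchy--Schwarz inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{T6}}

Steps 1 and 2 adapt the method of regularity via duality \cite{Sa}. Step 3 is the monotonicity argument for forward-backward equations \cite{PW}.

\emph{Step 1: a stability estimate.} Let $\wt U_i(\cdot,w)=\sup_{v>0}(U_i(\cdot,v)-vw)$ and
\[
\mathcal D(Y)=\E\Big(\int_0^T\wt U_1(t,Y_t)\,dt+\wt U_2(Y_T)\Big).
\]
Let $(\lambda,\nu^\circ,Z^\circ)$ be a dual triple with the same $\lambda$ and the same total mass as in Theorem~\ref{T1}, and with $\E Z_t^\circ\le1$ for $\nu^\circ$-almost all $t$. As $Y,Y^\circ\le\lambda\xi$,
\[
\wt U_1(t,Y_t^\circ)-\wt U_1(t,Y_t)\ge-c_t^*(Y_t^\circ-Y_t)+c\,\xi_t^{-q_1-1}(Y_t^\circ-Y_t)^2 .
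\]
Likewise $\wt U_2(Y_T^\circ)-\wt U_2(Y_T)\ge-X_T^*(Y_T^\circ-Y_T)$.

We bound the linear terms by \eqref{weak}, \eqref{RU} and \eqref{Kbar}, and the quadratic term by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{stab}
c\int_0^T(\E Y_t^\circ-\E Y_t)^2dt\le\mathcal D(Y^\circ)-\mathcal D(Y)+\overline K\int(1-\E Z_t^\circ)\,\nu^\circ(dt).
\end{equation}
Here $\E Y_t^\circ=\lambda-\int_{(0,t]}\E Z_u^\circ\,\nu^\circ(du)$ and $\E Y_t=\lambda-\nu((0,t])$.

\emph{Step 2: a change of time.} Let $j\in C_c^\infty(0,T)$ and $\phi(t)=t+\tau j(t)$, with $|\tau|$ small. Regard $Z$ as a nonanticipating functional of the Brownian path, and define the functionals
\[
\xi_t^\tau=\exp\Big(-\int_0^t\dot\phi^{1/2}\,\theta'dW-\tfrac12|\theta|^2\phi(t)\Big),\qquad
N_t^\tau=\lambda+\int_{(0,t]}\frac{\xi_u}{\xi_u^\tau}\,dN_u .
\]
Integration by parts shows that $\ln\xi^\tau$ and its first two $\tau$-derivatives are bounded by $C(1+\sup_t|W_t|)$. The total variation of $N$ is at most $\lambda$. Choose $\lambda_*>0$ with $N\ge2\lambda_*$. Markov's inequality then gives $\P(N_T^\tau<\lambda_*)=O(\tau^4)$.

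The process $\wh W_t=\int_0^{\phi(t)}(\dot\phi\circ\phi^{-1})^{-1/2}dW$ is a Brownian motion, and $\xi_{\phi(t)}=\xi_t^\tau(\wh W)$. Let $\nu^\circ$ be the image of $\nu$ under $\phi$, and put
\[
Z_{\phi(t)}^\circ=\big(Z_t\mathbf 1_{\{N_t^\tau\ge\lambda_*\}}\big)(\wh W).
\]
Since $N^\tau$ is nonincreasing, this defines a dual triple with $N^\circ\ge\lambda_*$. Outside an event of probability $O(\tau^4)$ we have $N_{\phi(t)}^\circ=N_t^\tau(\wh W)$ for all $t$.

Let $\chi:\mathbb R\to[\lambda_*/2,2\lambda]$ be smooth with bounded derivatives, and equal to the identity on $[\lambda_*,\lambda]$. Then $\mathcal D(Y^\circ)=\Delta(\tau)+O(\tau^2)$, where
\[
\Delta(\tau)=\E\Big(\int_0^T\wt U_1\big(\phi(t),\xi_t^\tau\chi(N_t^\tau)\big)\dot\phi(t)\,dt+\wt U_2\big(\xi_T^\tau\chi(N_T^\tau)\big)\Big).
\]
The integrands and their first two $\tau$-derivatives are dominated by $C\exp(C\sup_t|W_t|)$. So $\Delta$ is $C^2$, and $\Delta(0)=\mathcal D(Y)$. By \eqref{stab},
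\[
c\int_0^T\big(\nu((0,\phi^{-1}(t)])-\nu((0,t])\big)^2dt\le\Delta'(0)\tau+O(\tau^2).
\]
This holds for both signs of $\tau$, so $\Delta'(0)=0$.

Take $j=1$ near a given compact interval in $(0,T)$. The difference quotients of $t\mapsto\nu((0,t])$ are then bounded in $L^2$ on that interval. So $\nu$ has a square integrable density there. Near $0$ the measure $\nu$ vanishes, since $m(X_0^*)=x>\ell$.

\emph{Step 3: identification of $Z$.} Fix $0<t<T$. By \eqref{ZY} and Step 2, the drift of $\ln Y$ on $[0,t]$ is bounded by a deterministic square integrable function. By Girsanov's theorem, $Y_t$ has a density.

Take two Brownian motions which are independent up to $t$ and have the same increments afterwards. Let $\delta X,\delta Y,\delta c,\delta Z$ be the differences of the corresponding copies of $X^*,Y,c^*,Z$. Let $\mathcal G$ be generated by both paths up to $t$. For $u\ge t$ the ratio $\xi_u/\xi_t$ is the same for both copies. The computation behind \eqref{fub}, started at $t$, therefore gives
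\[
\delta X_t\,\delta Y_t=\E\Big(\int_t^T\delta c_u\,\delta Y_u\,du+\delta X_T\,\delta Y_T+\int_{(t,T]}\delta Z_u\,\delta X_u\,\nu(du)\,\Big|\,\mathcal G\Big).
\]
All three terms are nonpositive, the last by the equality case of \eqref{RU}. The first is strictly negative, because $\delta Y_t\ne0$ a.s.\ and $Y$ is right continuous.

Thus $\delta X_t\,\delta Y_t<0$ a.s.\ for two independent copies of $(X_t^*,Y_t)$. It follows that $X_t^*$ has no atoms and that $\{X_t^*<K_t\}=\{Y_t>\bar y_t\}$ a.s. Hence $Z_t=\alpha^{-1}\mathbf 1_{\{Y_t>\bar y_t\}}$ for $\nu$-almost all $t<T$. This is the stated equation. The last assertion follows from Theorem~\ref{T2}(iv). \qed

\appendix
\section{Appendix}

\subsection{A Technical Lemma}

\begin{lemma}\label{LA}
Let $z\ge4\rho$, $0<a\le k\le b$ and $H(a)=H(b)$. Then
\[
\ln(b/k)\ge\min\big(\ln(k/a),\,z^2/4\big).
\]
\end{lemma}

\begin{proof}
Put $F_\pm(v)=\int_0^v\varphi(z\pm w)\,dw$. Since $H'(v)=\P(\xi_T>v)-\alpha$,
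\[
H(k)-H(ke^{\pm\beta})=k\int_0^\beta e^{\pm u}F_\pm(u/\rho)\,du .
\]
The ratio $F_-/F_+$ is increasing, because $\varphi(z-w)/\varphi(z+w)=e^{2zw}$ is. Also
\[
F_-(v)=\int_0^v\varphi(z+w-v)\,dw\ge e^{zv-v^2/2}F_+(v).
\]
Together these give $F_-(v)\ge e^{z\min(v,z)/2}F_+(v)$. As $z\ge4\rho$, we obtain $F_-(u/\rho)\ge e^{2u}F_+(u/\rho)$ for $u\le z^2/4$.

Hence $H(ke^{-\beta})\le H(ke^{\beta})$ for $0\le\beta\le z^2/4$. For $\beta=\min(\ln(k/a),z^2/4)$ this yields $H(b)=H(a)\le H(ke^\beta)$, that is, $b\ge ke^\beta$.
\end{proof}

\subsection{The Verification Theorem}

Let $X$ be given by \eqref{fin} and $N$ by \eqref{N}. Conditioning on $\cF_t$ and applying Fubini's theorem gives, whatever the sign of $N$,
\begin{equation}\label{fub}
\E\int Z_tX_t\,\nu(dt)=\E\Big(\int_0^T\xi_t(\lambda-N_t)c_t\,dt+\xi_T(\lambda-N_T)X_T\Big).
\end{equation}

\begin{theorem}\label{TA}
Let $(\lambda,\nu,Z)$ be a dual triple.
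\begin{enumerate}
\item[(1)] For every $\varsigma\in\cV$,
\begin{equation}\label{weak}
\E\Big(\int_0^TY_tc_t\,dt+Y_TX_T+\int Z_tX_t\,\nu(dt)\Big)\le\lambda x,
\end{equation}
with equality if $X$ satisfies \eqref{fin}.
\item[(2)] Let $\ell>0$. Suppose that $\varsigma^*$ finances $c_t^*=I_1(t,Y_t)$ and $X_T^*=I_2(Y_T)$, and that $\E Z_t=1$ and $\E Z_tX_t^*=\ell$ for $\nu$-almost all $t$. Then $J(\varsigma)<J(\varsigma^*)$ for every other $\varsigma\in\cV$ with $m(X_t)\ge\ell$ for $\nu$-almost all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By integration by parts,
\[
N_tX_t+\int_0^tN_uc_u\,du+\int_{(0,t]}\frac{Z_uX_u}{\xi_u}\,\nu(du)
\]
is a nonnegative local $\Q$-martingale starting at $\lambda x$. Taking the $\Q$-expectation at $T$ gives \eqref{weak}. The equality case is \eqref{fub}.

(2) By concavity, part (1) and \eqref{RU},
\[
J(\varsigma)-J(\varsigma^*)\le\E\Big(\int_0^TY_t(c_t-c_t^*)\,dt+Y_T(X_T-X_T^*)\Big)\le\int(\ell-\E Z_tX_t)\,\nu(dt)\le0 .
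\]
The first inequality is strict unless $c=c^*$ and $X_T=X_T^*$. In that case the $\Q$-supermartingale $X_t+\int_0^tc_u\,du$ has constant expectation. So $X=X^*$ and $\varsigma=\varsigma^*$.
\end{proof}

\end{document}
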